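\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbf R}
\newcommand{\HH}{\mathbf H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\dd}{\mathrm d}
\newcommand{\Ld}{L^2_{\downarrow}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lm}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\dn}{\downarrow}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}
\begin{center}
{\bf SECOND SUBDERIVATIVES OF SPECTRAL FUNCTIONS\\ IN DIFFUSE FINITE VON NEUMANN ALGEBRAS}
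\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
We study spectral functions $g=\theta\circ\lm$ of square integrable self-adjoint operators affiliated with a diffuse finite von Neumann algebra. In the commutative case these are the law-invariant functions of a random variable. Second-order limits are taken in the $L^2$ norm and for proximal subgradients, and $\theta$ need not be convex or continuous. At an operator without singular continuous spectrum, we show that the second subderivative of $g$ is the sum of three terms: the second subderivative of $\theta$, an integral form of the curvature term known for matrices, and a conditional variance that has no matrix counterpart. Twice epi-differentiability passes from $\theta$ at $\lm(X)$ to $g$ at $X$, for all $\theta$ and all proximal subgradients, if and only if the singular continuous spectrum of $X$ is simple. With no condition on spectra, $g$ is twice epi-differentiable everywhere if and only if $\theta$ is. Parabolic regularity, in contrast, can be lost in a ${\rm II}_1$ factor even when $\theta$ is convex.}

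\section{Introduction}

A function of a self-adjoint operator is spectral when its value is determined by the distribution of the spectrum. We are concerned with the second-order variational analysis of such functions when the spectrum may be continuous. Our operators are the self-adjoint elements of $L^2(M,\tau)$, where $M$ is a diffuse von Neumann algebra with a faithful normal tracial state $\tau$. A spectral function then has the form
\begin{equation}\label{spec}
g(X)=\theta(\lm(X)),
\end{equation}
where $\lm(X)$ is the nonincreasing function on $(0,1)$ distributed like $X$, and $\theta$ is a rearrangement-invariant function on $L^2(0,1)$. For $M=L^\infty(\Omega)$ this covers law-invariant risk measures and stochastic dominance constraints. Other choices of $M$ give functions of the mean eigenvalue distribution of a random matrix, and functions on ${\rm II}_1$ factors.

For symmetric matrices, $g$ inherits from $\theta$ its convexity \cite{da}, its subdifferentials \cite{l99} and its twice differentiability \cite{ls}. Mohammadi and Sarabi \cite{ms} added parabolic regularity to this list, for convex functions satisfying Lipschitz and parabolic epi-differentiability assumptions. From it they derived twice epi-differentiability of $g$ and a formula for its second subderivative. He, Kan and Song \cite{hks} treated functions of singular values, and Ding, Sarabi and Wang \cite{dsw} characterized twice epi-differentiability for nonconvex spectral functions. All of these results are finite-dimensional.

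We ask what remains of this second-order transfer principle when there are no eigenvalues to follow. The method of \cite{ms} meets two obstacles. It uses an expansion of the eigenvalues that depends on gaps in the spectrum. Moreover, its central conclusion becomes false: Example~\ref{par} gives a parabolically regular convex $\theta$ for which $g$ is not parabolically regular.

Twice epi-differentiability behaves better. Let $Y$ be a proximal subgradient of $g$ at $X$. We will see that $X=a(Z)$ and $Y=b(Z)$ for one operator $Z$ and Lipschitz functions $a,b$. Put $x=a\circ\lm(Z)=\lm(X)$ and $y=b\circ\lm(Z)$. If $X$ has no singular continuous spectrum, then for every $\theta$ and every direction $H$,
\begin{equation}\label{intro}
\dd^2g(X,Y)(H)=\dd^2\theta(x,y)(\ell(H))
+\iint_{s\ne s'}\frac{b(s)-b(s')}{a(s)-a(s')}\,d\nu_H(s,s')
+\tau\Big(\frac{b'}{a'}(Z)\,N^2\Big).
\end{equation}
Here $\ell(H)$ replaces the directional derivative of the eigenvalues, and the measure $\nu_H$ replaces the squared entries of $H$ in an eigenbasis. The operator $N$ is the part of $H$ that commutes with $Z$, lives on its continuous spectrum and is orthogonal to all functions of $Z$. The first two terms correspond to those in \cite[Theorem~5.8]{ms}. The third is a conditional variance and is absent for matrices. For smooth functions of random vectors such a term is familiar from the calculus of Lions \cite[Chapter~5]{cd}. Here it is obtained with no smoothness at all, and is determined by $X$ and $Y$ alone.

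We also find the exact range of the transfer principle. It holds at $X$, for all $\theta$ and all proximal subgradients, precisely when the singular continuous spectrum of $X$ is simple in the sense of Definition~\ref{simple}. At every other $X$ it fails for a function of the form $\la w,\lm(\cdot)\ra$. On the other hand, $g$ is twice epi-differentiable at all points, for all proximal subgradients, if and only if $\theta$ is.

As in \cite{ms}, the starting point is a distance identity, which for matrices is found in \cite{dlms}. We use it to compute Moreau envelopes, a device applied to first-order questions by Drusvyatskiy and Paquette \cite{dp}. The envelopes of the second-order difference quotients are locally Lipschitz, uniformly in the step size. It therefore suffices to know, to first order, in which directions an operator can move without changing its distribution. No second-order expansion of $\lm$ is needed.

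Section~\ref{s2} fixes the setting, and Section~\ref{s3} treats envelopes and proximal subgradients. In Section~\ref{s4} we obtain the variance term, for random vectors of any dimension. Section~\ref{s5} proves \eqref{intro} and the characterization just described. Section~\ref{s6} gives applications to proximal mappings and optimality conditions for convex spectral functions.

\section{Notation}\label{s2}

Throughout, $M$ is a von Neumann algebra without minimal projections, and $\tau$ is a faithful normal tracial state on it. The self-adjoint elements of $L^2(M,\tau)$ form a real Hilbert space $\HH$ with $\la U,V\ra=\tau(UV)$. For $U\in\HH$ with spectral measure $E_U$, the \emph{law} of $U$ is $\mu_U=\tau\circ E_U$. We write $\Ld$ for the cone of nonincreasing functions in $L^2(0,1)$, and $\lm(U)$ for its element with law $\mu_U$.

Elements of $\HH$ \emph{commute} if their spectral projections do. Finitely many commuting elements are affiliated with a maximal abelian subalgebra. This subalgebra is again diffuse, so it is $L^\infty(\Omega)$ for an atomless probability space $\Omega$. We freely regard commuting operators as random variables on such a space. The symbol $\sim$ denotes equality of laws or of joint laws, and $\Omega$ is always atomless.

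A function with values in $(-\infty,\infty]$, defined on $\HH$ or on $L^2(\Omega;\R^d)$, is \emph{law-invariant} if it has the form $U\mapsto\Theta(\mu_U)$. On $\HH$ we call it \emph{spectral}, and on $L^2(0,1)$ \emph{symmetric}. In \eqref{spec}, $g$ and $\theta$ come from the same $\Theta$.

Let $W_2$ be the quadratic Wasserstein distance. We use three classical facts.
\begin{itemize}
\item If random vectors satisfy $\|X-Y\|=W_2(\mu_X,\mu_Y)$, then $Y\in\partial\ph(X)$ almost surely for a proper lower semicontinuous (lsc) convex function $\ph$ on $\R^d$ \cite[Theorem~2.12]{vi}.
\item For $d=1$, this equality holds if and only if $(X,Y)\sim(\lm(X),\lm(Y))$ \cite[Section~2.2]{vi}.
\item Every $Z\in L^2(\Omega)$ equals $\lm(Z)(S)$ for some random variable $S$ that is uniform on $(0,1)$. This is Ryff's theorem; see \cite[Appendix~A.3]{fs}.
\end{itemize}
The following identity is also known; compare \cite{bv} for operators.

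\begin{Proposition}[distance identity]\label{dist}
Let $U$ belong to $\HH$ or to $L^2(\Omega;\R^d)$, and let $\mu$ be a probability measure with finite second moment on $\R$ or $\R^d$, respectively. Then, with $V$ ranging over the same space,
\[
\inf\{\|U-V\| : \mu_V=\mu\}=W_2(\mu_U,\mu).
\]
\end{Proposition}
\begin{proof}
For random vectors, ``$\ge$'' holds by definition. Take an optimal coupling $\pi$ and partition $\R^d$ into countably many Borel sets $C_j$ of diameter at most $\ve$. On the atomless event $\{U\in C_j\}$, choose a pair $(U',V)$ distributed according to the restriction of $\pi$ to $C_j\times\R^d$. Then $(U',V)$ has law $\pi$ and $\|U-U'\|\le\ve$, which proves ``$\le$''.

For operators, ``$\le$'' follows by working in a maximal abelian subalgebra. Left multiplication by $U$ and right multiplication by $V$ are commuting self-adjoint operators on $L^2(M,\tau)$. Their joint spectral measure at the vector $1$ couples $\mu_U$ and $\mu_V$ at cost $\|U-V\|^2$. This gives ``$\ge$''.
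\end{proof}

In particular, $\lm$ is nonexpansive. Since $\mu_V$ determines $\|V\|$, the number $\sup\{\la U,V\ra:\mu_V=\mu\}$ depends only on $\mu_U$ and $\mu$, and is symmetric in them. Hence, for a law-invariant $f$, the conjugate $f^*(U)$ and the Moreau envelope
\[
e_\rho f(U)=\inf_V\Big\{f(V)+\frac\rho2\|V-U\|^2\Big\},\qquad\rho>0,
\]
depend only on $\Theta$ and $\mu_U$, and not on the ambient space.

Fix $Z\in\HH$, and let $L$ and $R$ be left and right multiplication by $Z$. Their joint spectral measure at $U\in\HH$ is the measure $\nu_U$ on $\R^2$ with
\[
\nu_U(I\times J)=\|E_Z(I)\,U\,E_Z(J)\|^2 .
\]
For a bounded, real, symmetric Borel function $F$ on $\R^2$, put $F\cdot U=F(L,R)U\in\HH$. This is a double operator integral \cite{bso}, and $\nu_{F\cdot U}=F^2\nu_U$.

Let $\CC(Z)$ be the space of elements of $\HH$ that commute with $Z$. Membership means that $E_Z(I)UE_Z(J)=0$ for disjoint $I$ and $J$, that is, that $\nu_U$ is carried by the diagonal. So the orthogonal projection onto $\CC(Z)$ is $U\mapsto 1_{\{s=s'\}}\cdot U$. For self-adjoint $A\in M$, define $D_AU=i(AU-UA)$. This is a bounded skew-adjoint operator on $\HH$, and $e^{tD_A}U=e^{itA}Ue^{-itA}\sim U$.

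\begin{Lemma}[commutators]\label{comm}
The elements $D_AZ$ form a dense subspace of $\CC(Z)^\perp$. If $b$ and $c$ are Lipschitz functions, then $D_Ab(Z)\perp\CC(Z)$ and
\[
\la D_Ab(Z),D_Ac(Z)\ra=\int(b(s)-b(s'))(c(s)-c(s'))\,d\nu_A,\qquad
\nu_{D_Ac(Z)}=(c(s)-c(s'))^2\nu_A .
\]
\end{Lemma}
\begin{proof}
Everything except density follows from $D_Ab(Z)=i(b(R)-b(L))A$. Let $U\in\HH$ be orthogonal to every $D_AZ$. By complex linearity, $U\perp(R-L)A$ for all $A\in M$. Replace $A$ by $P_jAP_j$, where $P_j=E_Z([-j,j])$. Since $M$ is dense in $L^2(M,\tau)$, we get $(R-L)(P_jUP_j)=0$ for all $j$. Thus $\nu_U$ is carried by the diagonal.
\end{proof}

For $X\in\HH$, choose a Lebesgue null Borel set that carries the singular continuous part of $\mu_X$ and contains no atom. Let $P_{sc}(X)$ be the corresponding spectral projection.

\begin{Definition}[simple singular continuous spectrum]\label{simple}
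The operator $X$ has \emph{simple singular continuous spectrum} if $P_{sc}(X)K$ is a Borel function of $X$ for every $K\in\CC(X)$.
\end{Definition}

This holds when $\mu_X$ has no singular continuous part, and also when $X$ generates a maximal abelian subalgebra. It fails for a random variable with the Cantor distribution if the space carries an independent random sign.

A \emph{level interval} of $x\in\Ld$ is a maximal nondegenerate interval on which $x$ is constant. Let $T(x)$ be the cone of those $h\in L^2(0,1)$ that are nonincreasing on each level interval. The next lemma is a polyhedricity property in the sense of Haraux \cite{ha}.

\begin{Lemma}[monotone directions]\label{tang}
Let $x\in\Ld$, and let $v\in L^2(0,1)$ satisfy $\la v,\cdot\ra\ge0$ on $T(x)$. Every $h\in T(x)\cap[v]^\perp$ is a limit of elements $h'\in[v]^\perp$ such that $x+th'\in\Ld$ for all small $t>0$. In particular, $\lm(x+th)=x+th+o(t)$ for $h\in T(x)$.
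\end{Lemma}
\begin{proof}
The limits in question form a closed convex cone $\mathcal K$, which contains $\Ld\cap[v]^\perp$. The space $L_x$ of square integrable functions of $x$ lies in $T(x)$, so $v\perp L_x$. If $k$ is Lipschitz, then $x+t\,k\circ x\in\Ld$ for small $t$. Hence $L_x\subset\mathcal K$.

Given a level interval $I$ and $j>0$, put $h_j=1_I\max\{-j,\min\{h,j\}\}$. Both $h_j$ and $h-h_j$ belong to $T(x)$, so both are orthogonal to $v$. Redefine $h_j$ as $j$ to the left of $I$ and as $-j$ to its right. This adds an element of $L_x$ and produces an element of $\Ld\cap[v]^\perp$. Therefore $h_j\in\mathcal K$, and so $1_Ih\in\mathcal K$. Finally, $h-\sum_I1_Ih\in L_x$, because $x$ is one-to-one off its level intervals. Thus $h\in\mathcal K$. For the last claim, take $v=0$ and note that $\|\lm(x+th)-x-th\|\le2t\|h-h'\|$ when $x+th'\in\Ld$.
\end{proof}

We end with the variational notions; see \cite[Chapter~13]{rw} for their finite-dimensional forms. Let $f$ be a function on a Hilbert space, finite at $X$. Whether or not $f$ is convex, $Y\in\partial f(X)$ will mean that $f(U)\ge f(X)+\la Y,U-X\ra$ for all $U$. We call $Y$ a \emph{proximal subgradient} if this inequality holds near $X$ after subtracting a multiple of $\|U-X\|^2$ from its right side. Put
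\[
\Delta^2_tf(X,Y)(H)=\frac{f(X+tH)-f(X)-t\la Y,H\ra}{t^2/2},
\]
\[
\dd^2_-f(X,Y)(H)=\sup_{\ve>0}\ \liminf_{t\dn0}\ \inf_{\|H'-H\|\le\ve}\Delta^2_tf(X,Y)(H'),
\]
and define $\dd^2_+f$ in the same way with $\limsup$. The function $\dd^2f=\dd^2_-f$ is the \emph{second subderivative}. We say that $f$ is \emph{twice epi-differentiable} at $X$ for $Y$ if $\dd^2_-f(X,Y)=\dd^2_+f(X,Y)$. A formula containing $\dd^2_\pm$ is asserted for each of the two signs.

\section{Envelopes and Subgradients of Spectral Functions}\label{s3}

This section replaces the difference quotients by functions that are continuous in the direction. For $Y\in\partial f(X)$ and $t,\rho>0$, set
\[
Z_\rho=X+Y/\rho,\qquad
m^f_{t,\rho}(H)=\inf_{H'}\big\{\Delta^2_tf(X,Y)(H')+\rho\|H'-H\|^2\big\}.
\]
Parts (a) and (b) below are standard properties of Moreau--Yosida approximation \cite{at}.

\begin{Proposition}[envelopes of difference quotients]\label{env}
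Let $f$ be a function on a Hilbert space and let $Y\in\partial f(X)$.
\begin{itemize}
\item[\rm(a)] $|m^f_{t,\rho}(H)-m^f_{t,\rho}(H')|\le\rho(\|H\|+\|H'\|)\|H-H'\|$.
\item[\rm(b)] As $\rho\uparrow\infty$, the lower and upper limits of $m^f_{t,\rho}(H)$ for $t\dn0$ increase to $\dd^2_-f(X,Y)(H)$ and $\dd^2_+f(X,Y)(H)$, respectively.
\item[\rm(c)] $\frac12t^2\,m^f_{t,\rho}(H)=e_\rho f(Z_\rho+tH)-e_\rho f(Z_\rho)-t\la Y,H\ra$.
\end{itemize}
\end{Proposition}
\begin{proof}
The quotients are nonnegative and vanish at $0$. So $(m^f_{t,\rho})^{1/2}$ vanishes at $0$ and is an infimum of $\sqrt\rho$-Lipschitz functions, which gives (a).

Let $q$ be the infimum of $\Delta^2_tf(X,Y)$ over the ball of radius $\ve$ about $H$. Then
\[
\min\{q,\rho\ve^2\}\le m^f_{t,\rho}(H)\le q+\rho\ve^2 .
\]
Take lower or upper limits in $t$. Letting $\rho\uparrow\infty$ in the first inequality and $\ve\dn0$ in the second proves (b).

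Completing the square shows that the left side of (c) is $e_\rho f(Z_\rho+tH)-t\la Y,H\ra-f(X)-\|Y\|^2/2\rho$. It vanishes for $H=0$, which identifies the constant.
\end{proof}

If $f$ is law-invariant and $X,Y,H$ commute, then (c) and Proposition~\ref{dist} show that
\begin{equation}\label{law}
m^f_{t,\rho}(H)\ \text{ depends only on }t,\ \rho,\ \Theta\text{ and the joint law of }(X,Y,H).
\end{equation}

\begin{Proposition}[proximal subgradients]\label{sub}
Let $f$ be law-invariant on $\HH$ or on $L^2(\Omega;\R^d)$, and let $Y$ be a proximal subgradient of $f$ at $X$.
\begin{itemize}
\item[\rm(a)] For some $r\ge0$, the law-invariant function $f_r=\max\{f,f(X)-1\}+\frac r2\|\cdot\|^2$ satisfies $Y+rX\in\partial f_r(X)$. Moreover,
\[
\dd^2_\pm f_r(X,Y+rX)=\dd^2_\pm f(X,Y)+r\|\cdot\|^2 .
\]
\item[\rm(b)] $X$ and $Y$ commute. For such an $r$, there is a proper lsc convex function $\ph$ with $Y+rX\in\partial\ph(X)$ almost surely.
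\item[\rm(c)] Let $\tilde f$ be defined by the same $\Theta$, possibly on another such space, and let $(\tilde X,\tilde Y,\tilde H)\sim(X,Y,H)$ be commuting triples. Then $\tilde Y$ is a proximal subgradient of $\tilde f$ at $\tilde X$, and $\dd^2_\pm\tilde f(\tilde X,\tilde Y)(\tilde H)=\dd^2_\pm f(X,Y)(H)$.
\end{itemize}
\end{Proposition}
\begin{proof}
The proximal inequality shows that the truncation does not change $f$ near $X$. The truncated function is bounded below, so it satisfies that inequality everywhere once the constant is enlarged. This proves (a).

If $U\sim X$, then $f_r(U)=f_r(X)$, and so $\la Y+rX,U-X\ra\le0$. In the operator case, taking $U=e^{tD_A}X$ gives $Y+rX\perp D_AX$ for all $A$. Hence $Y\in\CC(X)$ by Lemma~\ref{comm}. In either case, Proposition~\ref{dist} shows that $(X,Y+rX)$ is an optimal coupling, which gives (b).

The inclusion in (a) says that $f_r(X)+f_r^*(Y+rX)=\la X,Y+rX\ra$. This is a statement about laws, so $\tilde Y+r\tilde X\in\partial\tilde f_r(\tilde X)$. It follows that the truncation is inactive near $\tilde X$ and that $\tilde Y$ is a proximal subgradient. Now apply \eqref{law} and Proposition~\ref{env}(b) to $f_r$ and $\tilde f_r$.
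\end{proof}

\section{Second Subderivatives of Functions of Random Vectors}\label{s4}

Conjugation moves an operator without changing its law. When the law has a density, there is a second motion that does so to first order, namely adding conditionally centered noise. Statements of this kind belong to the study of tangent cones to the Wasserstein space; see \cite{gi,au}. We give a direct construction, which moves mass around small closed polygons.

\begin{Lemma}[centered noise]\label{noise}
Let $Z,H\in L^2(\Omega;\R^d)$, where $Z$ has a density, and let $K=\E[H\,|\,Z]$. Then $W_2(\mu_{Z+tH},\mu_{Z+tK})=o(t)$ as $t\dn0$.
\end{Lemma}
\begin{proof}
Only laws matter, so we may enlarge the probability space. Write $K=k(Z)$ and $N=H-K$, and fix $\ve>0$ and $n\ge1$. Let $N_1,\dots,N_n$ be conditionally independent copies of $N$ given $Z$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of all these variables. Then $(Z,N_J)\sim(Z,N)$. Round each $N_j$ to a countably valued $N_j'$ with $|N_j'-N_j|\le\ve$, and put $V_j=N_j'-\frac1n\sum_iN_i'$. Then
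\[
V_1+\dots+V_n=0,\qquad\|V_J-N_J\|\le2\ve+\|N\|/\sqrt n .
\]

For each value $v=(v_1,\dots,v_n)$ of $V=(V_1,\dots,V_n)$, write $\PP(Z\in d\zeta,\,V=v)=p_v(\zeta)\,d\zeta$. Put $\sigma_j=v_1+\dots+v_{j-1}$, so that $\sigma_1=\sigma_{n+1}=0$, and let
\[
q_{v,t}(\zeta)=\min_{1\le j\le n}p_v(\zeta+t\sigma_j).
\]
Given $(Z,V,J)=(\zeta,v,j)$, let $Z_t=\zeta+tv_j$ with probability $q_{v,t}(\zeta-t\sigma_j)/p_v(\zeta)\le1$, and let $Z_t=\zeta$ otherwise. On $\{V=v\}$, the mass leaving $\zeta$ and the mass arriving at $\zeta$ have densities
\[
\frac1n\sum_{j=1}^nq_{v,t}(\zeta-t\sigma_j)\quad\text{and}\quad\frac1n\sum_{j=1}^nq_{v,t}(\zeta-t\sigma_{j+1}).
\]
These are equal, so $Z_t\sim Z$.

The first alternative has probability $\sum_v\int q_{v,t}$. This tends to $1$, by continuity of translations in $L^1$ and dominated convergence. Hence $\|Z_t-Z-tV_J\|=o(t)$. Also $\|k(Z_t)-k(Z)\|\to0$: this is clear for Lipschitz $k$, and extends to $k\in L^2(\mu_Z)$ because $Z_t\sim Z$. Comparing $Z_t+tk(Z_t)\sim Z+tK$ with $Z+t(K+N_J)\sim Z+tH$, we obtain
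\[
\limsup_{t\dn0}t^{-1}W_2(\mu_{Z+tH},\mu_{Z+tK})\le2\ve+\|N\|/\sqrt n .
\]
Let $\ve\dn0$ and $n\to\infty$.
\end{proof}

To find the second-order cost of this motion, we compare $f$ with an integral functional.

\begin{Proposition}[variance term for envelopes]\label{var}
Let $f$ be law-invariant on $L^2(\Omega;\R^d)$, let $Y\in\partial f(X)$, and take $\ph$ from Proposition~\ref{sub} with $r=0$. Put $Z=X+Y$. Let $B$ be an event determined by $Z$ on which the law of $Z$ is absolutely continuous. For a direction $H$, put $N=1_B(H-\E[H\,|\,Z])$. Then, for every $\rho>0$,
\[
m^f_{t,\rho}(H)=m^f_{t,\rho}(H-N)+\E\big\la\nabla^2e_\rho\ph(Z_\rho)N,N\big\ra+o(1)\quad\text{as }t\dn0 .
\]
\end{Proposition}
\begin{proof}
Let $a=\prox_\ph$, $b=\mathrm{id}-a$ and $c_\rho=a+b/\rho$. Then $X=a(Z)$, $Y=b(Z)$ and $Z_\rho=c_\rho(Z)$. Since $a$ and $b$ are monotone and nonexpansive, $c_\rho$ is Lipschitz and strongly monotone. It is therefore a bi-Lipschitz bijection. So $Z_\rho$ generates the same $\sigma$-algebra as $Z$ and has an absolutely continuous law on $B$.

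The function $\Phi=e_\rho\ph$ has a $\rho$-Lipschitz gradient, and $\nabla\Phi\circ c_\rho=b$. Consequently
\[
\tilde m_t(U)=\frac2{t^2}\,\E\big[\Phi(Z_\rho+tU)-\Phi(Z_\rho)-t\la Y,U\ra\big]
\]
obeys the estimate in Proposition~\ref{env}(a). Put $F_t=m^f_{t,\rho}-\tilde m_t$. By Proposition~\ref{env}(c) the linear terms cancel, so $F_t(U)$ depends on $U$ only through the law of $Z_\rho+tU$.

Apply Lemma~\ref{noise} to $Z_\rho$, conditionally on $B$, and use the identical coupling off $B$. Together with Proposition~\ref{dist}, this yields $H_t\to H$ such that $Z_\rho+tH_t\sim Z_\rho+t(H-N)$. Hence
\[
F_t(H)=F_t(H_t)+o(1)=F_t(H-N)+o(1).
\]
The integrands of $\tilde m_t(H)$ and $\tilde m_t(H-N)$ agree off $B$. On $B$, Rademacher's theorem shows that $\nabla\Phi$ is almost surely differentiable at $Z_\rho$. By dominated convergence,
\[
\tilde m_t(H)-\tilde m_t(H-N)\to\E\la\nabla^2\Phi(Z_\rho)N,N\ra+2\,\E\la\nabla^2\Phi(Z_\rho)N,H-N\ra .
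\]
The last term is zero, because $H-N$ is a function of $Z$ on $B$ and $\E[N\,|\,Z]=0$.
\end{proof}

\begin{Theorem}[law-invariant functions of random vectors]\label{vec}
Let $f$ be any law-invariant function on $L^2(\Omega;\R^d)$. Assume that $X$ has a density and that $Y$ is a proximal subgradient of $f$ at $X$. Then $Y=\nabla\psi(X)$, where $\psi+\frac r2|\cdot|^2$ is convex for some $r\ge0$. For every $H$, with $N=H-\E[H\,|\,X]$,
\[
\dd^2_\pm f(X,Y)(H)=\dd^2_\pm f(X,Y)\big(\E[H\,|\,X]\big)+\E\la\nabla^2\psi(X)N,N\ra ,
\]
where $\nabla^2\psi$ is the Alexandrov Hessian and the expectation may be $+\infty$.
\end{Theorem}
\begin{proof}
Take $\psi=\ph-\frac r2|\cdot|^2$, with $r$ and $\ph$ from Proposition~\ref{sub}. Passing to $f_r$ adds $r\|H\|^2$ to both sides, so we may assume that $r=0$ and $Y\in\partial f(X)$. Since $X$ has a density, it lies almost surely at an interior point of the domain of $\ph$ where $\ph$ has a second-order expansion. Thus $Y=\nabla\ph(X)$, and conditioning on $X$ or on $Z=X+Y$ is the same. The vector $Z$ has a density, because $X=a(Z)$ and the Lipschitz map $a$ sends null sets to null sets.

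Apply Proposition~\ref{var} with $B=\Omega$, take lower or upper limits in $t$, and let $\rho\uparrow\infty$ through the integers. Proposition~\ref{env}, applied to $\ph$ on $\R^d$, shows that $\la\nabla^2e_\rho\ph(Z_\rho)N,N\ra$ increases almost surely to $\la\nabla^2\ph(X)N,N\ra$. Proposition~\ref{env}(b) for $f$ and monotone convergence finish the proof.
\end{proof}

\section{Twice Epi-Differentiability of Spectral Functions}\label{s5}

We return to $g=\theta\circ\lm$ on $\HH$, with $\theta$ an arbitrary symmetric function. Given a proximal subgradient $Y$ of $g$ at $X$, take $r$ and $\ph$ from Proposition~\ref{sub} and put
\[
Z=Y+(r+1)X,\qquad a=\prox_\ph,\qquad b=\mathrm{id}-(r+1)a .
\]
Then $X=a(Z)$ and $Y=b(Z)$, and $a$ is nondecreasing and nonexpansive. Set
\[
z=\lm(Z),\qquad x=a\circ z=\lm(X),\qquad y=b\circ z .
\]
The conditions $(x,y)\sim(X,Y)$ and $y\in T(x)$ determine $y$, so it does not depend on $r$. By Proposition~\ref{sub}(c), $y$ is a proximal subgradient of $\theta$ at $x$. If $Y\in\partial g(X)$, we take $r=0$, and then $y=\lm(Y)$.

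Let $a^{[1]}(s,s')=(a(s)-a(s'))/(s-s')$ for $s\ne s'$. On the diagonal, let $a^{[1]}$ equal $a'$ where this exists, and $0$ elsewhere. Define
\[
b^{[1]}=1-(r+1)a^{[1]},\qquad\kappa=b^{[1]}/a^{[1]}\in[-r,\infty].
\]
Our first theorem reduces every direction to one that commutes with $X$ and $Y$.

\begin{Theorem}[reduction to commuting directions]\label{red}
Let $Y$ be a proximal subgradient of $g$ at $X$, and let $K$ be the projection of $H\in\HH$ onto $\CC(Z)$. If $u,v,k\in L^2(0,1)$ and $(u,v,k)\sim(X,Y,K)$, then
\[
\dd^2_\pm g(X,Y)(H)=\dd^2_\pm\theta(u,v)(k)+\int\kappa\,d\nu_{H-K}.
\]
\end{Theorem}
\begin{proof}
Passing to $g_r$ replaces $\kappa$ by $\kappa+r$ and adds $r\|H\|^2$ to both sides. So assume that $r=0$ and $Y\in\partial g(X)$. As before, $Z_\rho=c_\rho(Z)$ with $c_\rho=a+b/\rho$ bi-Lipschitz, and hence $\CC(Z_\rho)=\CC(Z)$. Put
\[
\kappa_\rho=\frac{b^{[1]}}{a^{[1]}+b^{[1]}/\rho}=\frac{\rho\kappa}{\kappa+\rho}\in[0,\rho].
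\]
We claim that, for $K\in\CC(Z)$ and $V\in\CC(Z)^\perp$,
\begin{equation}\label{rot}
m^g_{t,\rho}(K+V)=m^g_{t,\rho}(K)+\int\kappa_\rho\,d\nu_V+o(1)\quad\text{as }t\dn0 .
\end{equation}
The integral is a bounded quadratic form in $V$. By Proposition~\ref{env}(a) and Lemma~\ref{comm}, it suffices to treat $V=DZ_\rho$, where $D=D_A$. Define
\[
H_t=\frac{e^{tD}(Z_\rho+tK)-Z_\rho}t=K+V+t\big(DK+\tfrac12D^2Z_\rho\big)+O(t^2).
\]
Since $Z_\rho+tH_t\sim Z_\rho+tK$, Proposition~\ref{env}(c) gives
\[
m^g_{t,\rho}(H_t)-m^g_{t,\rho}(K)=\frac2t\la Y,K-H_t\ra .
\]
By Lemma~\ref{comm}, $\la Y,V\ra=0$ and $\la Y,DK\ra=-\la DY,K\ra=0$. The right side therefore tends to
\[
-\la Y,D^2Z_\rho\ra=\la Db(Z),Dc_\rho(Z)\ra=\int\kappa_\rho\,d\nu_V .
\]
As $H_t\to K+V$, Proposition~\ref{env}(a) yields \eqref{rot}.

By \eqref{law}, $m^g_{t,\rho}(K)$ equals $m^\theta_{t,\rho}(k)$, formed at $(u,v)$. Since $\kappa_\rho\uparrow\kappa$, the theorem follows from Proposition~\ref{env}(b) and monotone convergence.
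\end{proof}

\begin{Corollary}[global transfer principle]\label{glob}
The function $g$ is twice epi-differentiable at every point for every proximal subgradient if and only if $\theta$ has the same property.
\end{Corollary}
\begin{proof}
Every joint law can be realized on $(0,1)$, and also in a maximal abelian subalgebra of $M$. Apply Theorem~\ref{red} and Proposition~\ref{sub}(c).
\end{proof}

In Theorem~\ref{red} one cannot always take $(u,v)=(x,y)$. Off the level intervals of $z$, every function on $(0,1)$ is a function of $z$, whereas $K$ need not be a function of $Z$. We now separate the part of $H$ that can be represented at $(x,y)$.

Let $\Pi$ be the orthogonal projection onto the space of those $K\in\CC(Z)$ that agree with a function of $Z$ off the eigenspaces of $Z$. If $K$ is the projection of $H$ onto $\CC(Z)$, and we regard $Z$ and $K$ as random variables, then
\[
\Pi H=K\ \text{ where $Z$ takes the value of an atom of $\mu_Z$},\qquad\Pi H=\E[K\,|\,Z]\ \text{ elsewhere}.
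\]
Apply Ryff's theorem to $Z$, and then to $\Pi H$ on each eigenspace of $Z$. This gives a uniform variable $S$ and a function $\ell(H)$ with
\begin{equation}\label{ell}
Z=z(S),\qquad\Pi H=\ell(H)(S),\qquad\ell(H)\in T(z).
\end{equation}
On a level interval of $z$, the function $\ell(H)$ lists in nonincreasing order the spectrum of $H$ compressed to the corresponding eigenspace. Elsewhere it is the conditional expectation of $H$ given $Z$, evaluated at $z$. Finally, with $N=K-\Pi H$, put
\[
\Upsilon(H)=\int\kappa\,d\nu_{H-\Pi H}=\iint_{s\ne s'}\kappa\,d\nu_H+\E\big[\kappa(Z,Z)N^2\big].
\]
These are the last two terms of \eqref{intro}. We use the convention $\infty\cdot0=0$.

\begin{Theorem}[second subderivatives of spectral functions]\label{main}
Let $\theta$ be any symmetric function, and let $Y$ be a proximal subgradient of $g=\theta\circ\lm$ at $X$. If $X$ or $Z$ has simple singular continuous spectrum, then
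\[
\dd^2_\pm g(X,Y)(H)=\dd^2_\pm\theta(x,y)(\ell(H))+\Upsilon(H)\quad\text{for all }H\in\HH .
\]
\end{Theorem}
\begin{proof}
Since $\|\ell(H)\|=\|\Pi H\|$, we may again assume that $r=0$ and $Y\in\partial g(X)$. By Proposition~\ref{env}(b) and monotone convergence, it suffices to prove that
\begin{equation}\label{key}
m^g_{t,\rho}(H)=m^\theta_{t,\rho}(\ell(H))+\int\kappa_\rho\,d\nu_{H-\Pi H}+o(1)\quad\text{as }t\dn0,
\end{equation}
with $m^\theta_{t,\rho}$ formed at $(x,y)$. In view of \eqref{rot}, \eqref{law} and \eqref{ell}, this amounts to
\begin{equation}\label{goal}
m^g_{t,\rho}(K)=m^g_{t,\rho}(\Pi H)+\E[\kappa_\rho(Z,Z)N^2]+o(1).
\end{equation}
By \eqref{law} we may work entirely in a space $L^2(\Omega)$ containing $Z$ and $K$.

\emph{Step 1: the absolutely continuous spectrum of $Z$.}
Let $B$ be the event that $Z$ avoids a null set carrying the singular part of $\mu_Z$, and put $N_1=(1-1_B)N$. Differentiating $(e_\rho\ph)'\circ c_\rho=b$ gives $(e_\rho\ph)''(Z_\rho)=\kappa_\rho(Z,Z)$ almost surely on $B$. So Proposition~\ref{var} yields
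\begin{equation}\label{st1}
m^g_{t,\rho}(K)=m^g_{t,\rho}(\Pi H+N_1)+\E[\kappa_\rho(Z,Z)N^21_B]+o(1).
\end{equation}

\emph{Step 2: $N_1$ lives on the eigenspaces of $X$.}
We have $N_1=P_{sc}(Z)N$ and $\E[N\,|\,Z]=0$. If $Z$ has simple singular continuous spectrum, then $N_1$ is a function of $Z$, and so $N_1=0$. If $X$ has, the same reasoning gives $P_{sc}(X)N=0$. Moreover, off $B$ the variable $X=a(Z)$ lies in a Lebesgue null set, so $N_1$ vanishes on the absolutely continuous part of $X$. In both cases $N_1$ is supported by the events $\{X=c\}$ of positive probability.

Each set $a^{-1}(c)$ is an interval, and $N_1$ vanishes almost surely where $Z$ equals one of its endpoints. Hence $a'(Z)=0$ and $\kappa_\rho(Z,Z)=\rho$ wherever $N_1\ne0$. By \eqref{st1}, the relation \eqref{goal} now reduces to
\begin{equation}\label{st2}
m^g_{t,\rho}(\Pi H+N_1)=m^g_{t,\rho}(\Pi H)+\rho\|N_1\|^2+o(1).
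\end{equation}

\emph{Step 3: proof of \eqref{st2}.}
For a large constant $C$, independent of $t$, both infima in \eqref{st2} can be restricted to
\[
\mathcal S_t=\{U:\|U\|\le C,\ \Delta^2_tg(X,Y)(U)\le C\}.
\]
Since $N_1\perp\Pi H$,
\[
\|U-\Pi H-N_1\|^2=\|U-\Pi H\|^2+\|N_1\|^2-2\la U,N_1\ra .
\]
It remains to show that $\sup_{U\in\mathcal S_t}|\la U,N_1\ra|\to0$. By weak compactness, it is enough to prove that $U\perp N_1$ whenever $t_j\dn0$ and $U_j\in\mathcal S_{t_j}$ converge weakly to $U$.

Fix an event $G=\{X=c\}$ of positive probability. For $V\in L^2(\Omega)$, let $q(V)$ be the supremum of $\la Y,V'-V\ra$ over all $V'$ that equal $V$ off $G$ and have the same law as $V$ on $G$. By Proposition~\ref{dist}, one may rearrange $Y$ on $G$ instead of $V$. So $q$ is a supremum of continuous linear functions, and is weakly lsc. For $V'$ as above we have $X+tV'\sim X+tV$, and the subgradient inequality at $X+tV'$ gives
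\[
0\le q(V)\le\tfrac t2\,\Delta^2_tg(X,Y)(V).
\]
Therefore $q(U)=0$. This means that $(Y,U)$ is an optimal coupling on $G$, so it is concentrated there on the graph of a monotone relation. Such a relation is single-valued except at countably many points. Since $Y=Z-c$ on $G$, the variable $U$ is a function of $Z$ on $G$, apart from the eigenspaces of $Z$, where $N_1=0$. As $G$ is determined by $Z$, we get $\E[UN_11_G]=0$. Summing over $c$ and using Step 2 gives $U\perp N_1$.
\end{proof}

Suppose that $Z$ has finitely many eigenvalues, with eigenprojections $P_i$ on which $X$ and $Y$ take the values $x_i$ and $y_i$. Then $N=0$ and
\[
\Upsilon(H)=\sum_{i\ne j}\frac{y_i-y_j}{x_i-x_j}\,\|P_iHP_j\|^2 ,
\]
where a quotient with $x_i=x_j$ is $+\infty$. This has the form of the curvature term in \cite[Theorem~5.8]{ms}. The infinite coefficients impose the block structure observed in \cite[Example~5.5]{ms}.

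When $Z$ has simple singular continuous spectrum, $\ell(H)$ is the directional derivative of $\lm$ at $Z$. Indeed, Lemmas~\ref{comm}, \ref{noise} and \ref{tang} show in turn that $\lm(Z+tH)$, $\lm(Z+tK)$, $\lm(Z+t\Pi H)$ and $z+t\ell(H)$ differ by $o(t)$.

To show that the condition on $X$ is necessary, we use the continuous sublinear functions
\[
\theta_w(u)=\la w,\lm(u)\ra,\qquad g_w=\theta_w\circ\lm,\qquad w\in\Ld .
\]
They are the analogues of weighted sums of ordered eigenvalues. For $w\ge0$ with integral one, they are the spectral risk measures of \cite{ac}.

Call a convex function $f$ \emph{twice Mosco epi-differentiable} at $X$ for $Y$ if it is twice epi-differentiable there and $\liminf_j\Delta^2_{t_j}f(X,Y)(H_j)\ge\dd^2f(X,Y)(H)$ whenever $t_j\dn0$ and $H_j\to H$ weakly.

\begin{Proposition}[weighted sums at ordered points]\label{wt}
Let $w,x,y\in\Ld$ and $y\in\partial\theta_w(x)$. Then $\theta_w$ is twice Mosco epi-differentiable at $x$ for $y$. Its second subderivative is the indicator function of the critical cone $\{h:\theta_w'(x;h)=\la y,h\ra\}$.
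\end{Proposition}
\begin{proof}
The function $\theta_w'(x;\cdot)-\la y,\cdot\ra$ is nonnegative and weakly lsc, and it is at most $\frac t2\Delta^2_t\theta_w(x,y)$. This gives the lower bound along weakly convergent sequences.

For any $h$, let $h^*\in T(x)$ be obtained by rearranging $h$ on each level interval of $x$. Since $(x,h)\sim(x,h^*)$, Lemma~\ref{tang} gives $\theta_w'(x;h)=\la w,h^*\ra$. In particular, $v=w-y$ satisfies $\la v,\cdot\ra\ge0$ on $T(x)$. If $h$ is critical, then
\[
\la w,h^*\ra=\la y,h\ra\le\la y,h^*\ra\le\la w,h^*\ra .
\]
So $h^*\perp v$, and $(y,h)$ is an optimal coupling on each level interval of $x$. The latter implies $(x,y,h)\sim(x,y,h^*)$. By Lemma~\ref{tang}, $h^*$ is a limit of directions $h'$ for which $\Delta^2_t\theta_w(x,y)(h')=\frac2t\la v,h'\ra=0$ when $t$ is small. With Proposition~\ref{sub}(c), this gives $\dd^2_+\theta_w(x,y)(h)=\dd^2_+\theta_w(x,y)(h^*)=0$.
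\end{proof}

\begin{Theorem}[characterization of the pointwise transfer principle]\label{char}
For $X\in\HH$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $X$ has simple singular continuous spectrum.
\item[\rm(b)] For every symmetric $\theta$ and every proximal subgradient $Y$ of $g=\theta\circ\lm$ at $X$, the function $g$ is twice epi-differentiable at $X$ for $Y$ if and only if $\theta$ is twice epi-differentiable at $x$ for $y$.
\item[\rm(c)] For every bounded nonnegative $w\in\Ld$, the function $g_w$ is twice epi-differentiable at $X$ for every $Y\in\partial g_w(X)$.
\end{itemize}
\end{Theorem}
\begin{proof}
Assume (a). Theorem~\ref{main} gives the ``if'' part of (b). For the ``only if'' part, write $Z=z(S)$ and apply Proposition~\ref{sub}(c) to $(x,y,h)\sim(X,Y,h(S))$. Proposition~\ref{wt} shows that (b) implies (c).

Suppose now that (a) fails. We construct $w$, $Y$ and a direction $N$ such that
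\begin{equation}\label{gap}
\dd^2_-g_w(X,Y)(N)=0,\qquad\dd^2_+g_w(X,Y)(N)=\infty .
\end{equation}
There is $K=P_{sc}(X)K\in\CC(X)$ that is not a function of $X$, and by truncation we may take it bounded. Our $Y$ will be a function of $X$, so Proposition~\ref{sub}(c) lets us work in a space $L^2(\Omega)$ containing $X$ and $K$. Put $N=K-\E[K\,|\,X]\ne0$.

For small $\eta>0$, the functions $p_\pm(s)=\PP(\pm N>2\eta\,|\,X=s)$ define a nonzero measure $\min\{p_+,p_-\}\mu_X$, which is singular continuous. Let $\omega$ be its restriction to a compact Lebesgue null set $F$ of positive mass, and write $\omega(F)=4\beta$.

For $c\in\R$ and $U\in L^2(\Omega)$, define
\[
\Gamma_c(U)=\int_0^{\PP(X>c)}\lm(U)-\E[U1_{X>c}]
=\sup_\xi\E\big[U(\xi-1_{X>c})\big],
\]
where $0\le\xi\le1$ and $\E\xi=\PP(X>c)$. Then $\Gamma_c\ge0$, $\Gamma_c(X)=0$ and
\begin{equation}\label{lip}
\Gamma_c(X+tU)\le t\|U\| .
\end{equation}

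\emph{Thresholds at one scale.}
For $t>0$, partition $\R$ into intervals of length $\eta t$. In each interval $J$ with $\omega(J)>0$, choose a point $c_J$ that divides $\omega(J)$ in half. Let $C(t)$ be the finite set of these points. Since $F$ is compact and null, $t\,|C(t)|\to0$ as $t\dn0$.

Let $U$ satisfy $\PP(|U-N|>\eta)\le\beta$, as do all $U$ near $N$. Consider the events
\[
\{X\in J,\ X\le c_J,\ U>\eta\}\quad\text{and}\quad\{X\in J,\ X>c_J,\ U<-\eta\}.
\]
Each has probability at least $\frac12\omega(J)-\PP(X\in J,\,|U-N|>\eta)$. The values of $X+tU$ on the first exceed those on the second by at least $\eta t$. Starting from $\xi=1_{X>c_J}$, move as much mass as possible from the second event to the first. Summing the resulting lower bounds over $J$ gives
\begin{equation}\label{low}
\sum_{c\in C(t)}\Gamma_c(X+tU)\ge\eta t(2\beta-\beta)=\beta\eta t .
\end{equation}

\emph{Alternating scales.}
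Choose $1=s_0>t_1>s_1>t_2>\cdots$, tending to $0$, as follows. Given $s_{j-1}$, take $t_j$ so small that
\[
j\,t_j\,|C(t_j)|\le2^{-j}s_{j-1}.
\]
Let $N^j$ equal $N$ where the distance from $X$ to $C(t_1)\cup\dots\cup C(t_j)$ exceeds $s_j\|N\|_\infty$, and let it be zero elsewhere. Since $N$ vanishes on the eigenspaces of $X$, we can take $s_j$ so small that $\|N^j-N\|\le1/j$. The function
\[
\gamma=\sum_{j\ge1}j\,t_j\sum_{c\in C(t_j)}1_{(c,\infty)}
\]
is bounded, nonnegative and nondecreasing. Put $w=\gamma\circ\lm(X)$ and $Y=\gamma(X)$. Then $Y\in\partial g_w(X)$ and
\[
\Delta^2_tg_w(X,Y)(U)=\frac2{t^2}\sum_{i\ge1}i\,t_i\sum_{c\in C(t_i)}\Gamma_c(X+tU).
\]
For $t=t_j$, \eqref{low} shows that this is at least $2\beta\eta j$ on a fixed neighborhood of $N$. This proves the second equality in \eqref{gap}.

For $t=s_j$ and $U=N^j$, the terms with $i\le j$ vanish, because $X+s_jN^j$ and $X$ lie on the same side of each threshold involved. By \eqref{lip}, the other terms contribute at most
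\[
\frac{2\|N\|}{s_j}\sum_{i>j}2^{-i}s_{i-1}\le2^{1-j}\|N\| .
\]
This proves the first equality in \eqref{gap}. Hence (c) fails.
\end{proof}

There is no conflict with Corollary~\ref{glob}. The function $\theta_w$ just constructed is twice epi-differentiable at the ordered pair $(x,y)$, but not at some other pair with the same joint law.

We close this section with the failure of parabolic regularity. As in \cite[Definition~5.1]{ms}, a convex $f$ is \emph{parabolically regular} at $X$ for $Y$ if every finite value $\dd^2f(X,Y)(H)$ is the limit of quotients $\Delta^2_{t_j}f(X,Y)(H_j)$ with $t_j\dn0$ and $\|H_j-H\|=O(t_j)$.

\begin{Example}[parabolic regularity is not inherited]\label{par}
Let $M$ be a ${\rm II}_1$ factor, $P\in M$ a projection of trace $\frac12$, and $Q=1-P$. Let $g$ be the indicator function of the convex spectral set
\[
\{U:0\le U\le1,\ \tau(U)=\tfrac12\},
\]
and take $X=Y=P$. Then $x=y=1_{(0,1/2)}$. If $x+th$ is feasible, then $\Delta^2_t\theta(x,y)(h)=\|h\|_{L^1}/t$. So $\dd^2\theta(x,y)$ is finite only at $0$, and $\theta$ is parabolically regular at $x$ for $y$.

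Since $P$ and $Q$ are equivalent and $QMQ$ is diffuse, there is $T=PTQ$ in $L^2(M,\tau)$ but not in $L^4(M,\tau)$. For $H=T+T^*$, Theorem~\ref{main} gives $\dd^2g(X,Y)(H)=\|H\|^2$. Suppose that $U_j=P+t_jH_j$ is feasible and $\|H_j-H\|=O(t_j)$. With $T_j=PH_jQ$, we have
\[
t_j^2\,T_j^*T_j=QU_jPU_jQ\le QU_j^2Q\le QU_jQ=t_j\,Q(H_j-H)Q .
\]
Thus $T_j$ is bounded in $L^4(M,\tau)$. It converges to $T$ in $L^2(M,\tau)$, so $T\in L^4(M,\tau)$, a contradiction. Hence $g$ is not parabolically regular at $X$ for $Y$.
\end{Example}

\section{Proximal Mappings of Convex Spectral Functions}\label{s6}

In this section $\theta$ is proper, lsc and convex. Proposition~\ref{dist} gives $g^{**}=\theta^{**}\circ\lm=g$, so $g$ has the same properties. Applications in infinite dimensions require the Mosco form of twice epi-differentiability, which we now transfer.

We use the following results of Attouch \cite[Theorem~3.26]{at} and Do \cite{do}. For a proper lsc convex function $f$ on a Hilbert space and $Y\in\partial f(X)$, these statements are equivalent:
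\begin{itemize}
\item[(i)] $f$ is twice Mosco epi-differentiable at $X$ for $Y$;
\item[(ii)] $f$ is twice epi-differentiable at $X$ for $Y$, and for all $\rho>0$ and all $H$,
\[
\lim_{t\dn0}m^f_{t,\rho}(H)=\min_{H'}\big\{\dd^2f(X,Y)(H')+\rho\|H'-H\|^2\big\};
\]
\item[(iii)] $\prox_f$ is directionally differentiable, in norm, at $X+Y$.
\end{itemize}
In that case $\prox_f'(X+Y;H)$ is the minimizer in (ii) for $\rho=1$.

\begin{Theorem}[derivatives of proximal mappings]\label{prox}
Let $\theta$ be proper, lsc, convex and symmetric. Let $Z\in\HH$, $X=\prox_g(Z)$ and $Y=Z-X$, and assume that $X$ or $Z$ has simple singular continuous spectrum. Then $\prox_g$ is directionally differentiable at $Z$ if and only if $\prox_\theta$ is directionally differentiable at $z=\lm(Z)$. In this case $g$ is twice Mosco epi-differentiable at $X$ for $Y$ and, with $S$ from \eqref{ell},
\[
\prox_g'(Z;H)=\prox_\theta'\big(z;\ell(H)\big)(S)+a^{[1]}\cdot(H-\Pi H).
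\]
\end{Theorem}
\begin{proof}
The linear isometry $h\mapsto h(S)$ identifies the difference quotients of $\theta$ with restrictions of those of $g$. It preserves $\dd^2_\pm$ by Proposition~\ref{sub}(c). So (i) for $g$ implies (i) for $\theta$.

Conversely, assume (ii) for $\theta$. By Theorem~\ref{main}, $g$ is twice epi-differentiable at $X$ for $Y$. Hence the upper limit of $m^g_{t,\rho}(H)$ is at most the minimum in (ii) for $g$. Let $h'$ be the minimizer in (ii) for $\theta$ and $\ell(H)$, and put
\[
H'=h'(S)+\frac\rho{\kappa+\rho}\cdot(H-\Pi H).
\]
The first summand lies in the range of $\Pi$. The second lies in its kernel, since a multiplier preserves $\CC(Z)^\perp$ and acts on $\CC(Z)$ as multiplication by a function of $Z$. Thus $(x,y,\ell(H'))\sim(x,y,h')$, and Theorem~\ref{main} gives
\[
\dd^2g(X,Y)(H')+\rho\|H'-H\|^2=\dd^2\theta(x,y)(h')+\rho\|h'-\ell(H)\|^2+\int\kappa_\rho\,d\nu_{H-\Pi H}.
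\]
By \eqref{key}, the right side is $\lim_{t\dn0}m^g_{t,\rho}(H)$. So (ii) holds for $g$, with minimizer $H'$. For $\rho=1$ the multiplier is $1/(\kappa+1)=a^{[1]}$.
\end{proof}

The matrix counterpart of this theorem belongs to the theory of spectral operators in \cite{dsst}. We apply it to the set $\partial g_w(0)$, which consists of the operators $U$ such that $\lm(U)$ is majorized by $w$. For random variables, this is the constraint that $U$ precede $w$ in the convex order.

\begin{Corollary}[projections onto majorization constraints]
For every $w\in\Ld$, the metric projection onto $\partial g_w(0)$ is directionally differentiable at each $Z\in\HH$ with simple singular continuous spectrum. For some bounded $w$, there is a point of $\HH$ at which it is not directionally differentiable.
\end{Corollary}
\begin{proof}
The projection is $\mathrm{id}-\prox_{g_w}$. The first claim follows from Proposition~\ref{wt} and Theorem~\ref{prox}. For the second, realize a variable $X$ with the Cantor distribution and an independent random sign in a maximal abelian subalgebra. Theorem~\ref{char} provides $w$ and $Y$ for which (i) fails. Then (iii) fails at $X+Y$.
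\end{proof}

Our last result is the counterpart of the optimality conditions in \cite[Theorem~5.11]{ms}. A continuous quadratic form $q$ is a \emph{Legendre form} if it is weakly lsc, and weak convergence $H_j\to H$ together with $q(H_j)\to q(H)$ forces norm convergence. The way this hypothesis is used is standard \cite{bs}.

\begin{Theorem}[quadratic growth]
Let $\theta$ be proper, lsc, convex and symmetric, and let $X$ have simple singular continuous spectrum. Let $\psi:\HH\to\R$ be twice Fr\'echet differentiable at $X$, with $Y=-\nabla\psi(X)\in\partial g(X)$. Assume that $q(H)=\nabla^2\psi(X)(H,H)$ is a Legendre form and that $\theta$ is twice Mosco epi-differentiable at $\lm(X)$ for $\lm(Y)$. Then the following are equivalent.
\begin{itemize}
\item[\rm(a)] For some $c>0$, $(\psi+g)(U)\ge(\psi+g)(X)+\frac c2\|U-X\|^2$ for all $U$ near $X$.
\item[\rm(b)] $q(H)+\dd^2\theta(\lm(X),\lm(Y))(\ell(H))+\Upsilon(H)>0$ for all $H\ne0$.
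\end{itemize}
\end{Theorem}
\begin{proof}
By Theorem~\ref{main}, the expression in (b) is $q(H)+\dd^2g(X,Y)(H)$. Under (a) it is at least $c\|H\|^2$.

Suppose that (b) holds and (a) fails. Then there are $t_j\dn0$ and unit vectors $H_j$ with $q(H_j)+\Delta^2_{t_j}g(X,Y)(H_j)\le o(1)$. We may assume that $H_j\to H$ weakly. Theorem~\ref{prox} gives $q(H)+\dd^2g(X,Y)(H)\le0$, so $H=0$. The quotients are nonnegative and $q$ is weakly lsc, so $q(H_j)\to0$. The Legendre property now gives $\|H_j\|\to0$, a contradiction.
\end{proof}

\section{Conclusion and Future Research}

For proximal subgradients, and in the $L^2$ norm, we have shown that twice epi-differentiability at all points passes between $\theta$ and $\theta\circ\lm$ in every diffuse finite von Neumann algebra. The pointwise principle holds for all $\theta$ exactly at the operators whose singular continuous spectrum is simple. At those operators the second subderivative is given by \eqref{intro}.

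Three questions remain open. First, the variance term sees only the absolutely continuous part of the second derivative of $\ph$. We expect the singular part to contribute when directions are required to converge in a stronger norm, and this would matter for finite-dimensional problems involving the average value-at-risk. Second, Theorem~\ref{vec} assumes a density, and we do not know the analogue of Theorem~\ref{char} for random vectors in dimension two or more. Third, our argument does not cover functions of several noncommuting operators, for which there is no map $\lm$.

\begin{thebibliography}{99}\small
\bibitem{ac} C. Acerbi, Spectral measures of risk: a coherent representation of subjective risk aversion, J. Banking Finance 26 (2002), 1505--1518.
\bibitem{at} H. Attouch, \emph{Variational Convergence for Functions and Operators}, Pitman, 1984.
\bibitem{au} A. Aussedat, On the structure of the geometric tangent cone to the Wasserstein space, J. Differential Equations (2025).
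\bibitem{bv} P. Biane and D. Voiculescu, A free probability analogue of the Wasserstein metric on the trace-state space, Geom. Funct. Anal. 11 (2001), 1125--1138.
\bibitem{bso} M. Sh. Birman and M. Solomyak, Double operator integrals in a Hilbert space, Integral Equations Operator Theory 47 (2003), 131--168.
\bibitem{bs} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.
\bibitem{cd} R. Carmona and F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I}, Springer, 2018.
\bibitem{dlms} A. Daniilidis, A. S. Lewis, J. Malick and H. Sendov, Prox-regularity of spectral functions and spectral sets, J. Convex Anal. 15 (2008), 547--560.
\bibitem{da} C. Davis, All convex invariant functions of hermitian matrices, Arch. Math. 8 (1957), 276--278.
\bibitem{dsw} C. Ding, E. Sarabi and S. Wang, Twice epi-differentiability of spectral functions and its applications, arXiv:2602.05357.
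\bibitem{dsst} C. Ding, D. Sun, J. Sun and K.-C. Toh, Spectral operators of matrices, Math. Program. 168 (2018), 509--531.
\bibitem{do} C. N. Do, Generalized second-order derivatives of convex functions in reflexive Banach spaces, Trans. Amer. Math. Soc. 334 (1992), 281--301.
\bibitem{dp} D. Drusvyatskiy and C. Paquette, Variational analysis of spectral functions simplified, J. Convex Anal. 25 (2018), 119--134.
\bibitem{fs} H. F\"ollmer and A. Schied, \emph{Stochastic Finance: An Introduction in Discrete Time}, 4th ed., De Gruyter, 2016.
\bibitem{gi} N. Gigli, On the inverse implication of Brenier--McCann theorems and the structure of $(P_2(M),W_2)$, Methods Appl. Anal. 18 (2011), 127--158.
\bibitem{ha} A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, J. Math. Soc. Japan 29 (1977), 615--631.
\bibitem{hks} J. He, C. Kan and W. Song, Twice epi-differentiability of orthogonally invariant matrix functions and application, arXiv:2412.09898.
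\bibitem{l99} A. S. Lewis, Nonsmooth analysis of eigenvalues, Math. Program. 84 (1999), 1--24.
\bibitem{ls} A. S. Lewis and H. S. Sendov, Twice differentiable spectral functions, SIAM J. Matrix Anal. Appl. 23 (2001), 368--386.
\bibitem{ms} A. Mohammadi and E. Sarabi, Parabolic regularity of spectral functions, arXiv:2301.04240.
\bibitem{rw} R. T. Rockafellar and R. J-B Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{vi} C. Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.
\end{thebibliography}

\end{document}
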